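\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\dfn}[1]{{\bf #1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\m}{\mathfrak{m}}

\title[The positive semidefinite rank of power sums]{The positive semidefinite rank of power sums and dynamics of completely positive maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
If $\phi$ is a completely positive map on matrices and $A,B\geq 0$, then the sequence $\Tr(B\phi^k(A))$ has a Hankel matrix of finite positive semidefinite rank. We characterize the power sums (linear recurrence sequences with simple nonzero roots) whose Hankel matrix has this property. They are the nonnegative ones which are weighted sums of squares of power sums, locally on the compact group describing their asymptotic dynamics. Repeated roots are not treated. The same method characterizes finite positive semidefinite rank for the translation kernel of a trigonometric polynomial, and for that of a polynomial near the origin. We deduce that finite positive semidefinite rank does not imply a completely positive realization, and that the power series obstruction to semidefinite representability is incomplete. We also obtain $N$ by $N$ circulants of bounded positive semidefinite rank whose equivariant factorizations all have size $\Omega(\log N)$.
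\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

The \dfn{Hankel matrix} of a sequence $(a_k)_{k\geq 0}$ is the infinite matrix $(a_{j+k})_{j,k\geq 0}$. By Kronecker's theorem, it has finite rank if and only if
$$a_k=c^*T^kb$$
for some square matrix $T$ and vectors $b,c$. The \dfn{positive semidefinite rank}, or \dfn{psd rank}, of a nonnegative kernel $H(y,z)$ is the least $n$ for which there are positive semidefinite $A_y,B_z\in M_n(\C)$ with
$$H(y,z)=\Tr(A_yB_z).$$
It measures the size of semidefinite programs and of one-way quantum protocols \cite{GPT, FMPTW, FGPRT}. The two notions meet in the dynamics of a completely positive map $\phi(H)=\sum X_lHX_l^*$. If $A,B\geq 0$ and
\begin{equation}\label{realization}
a_k=\Tr(B\phi^k(A)),
\end{equation}
then $a_{j+k}=\Tr(\phi^j(A)\,\phi^{*k}(B))$, so the Hankel matrix has finite psd rank.

Pascoe \cite{Pascoe} described the asymptotic dynamics of $\phi$ by a compact abelian group $\Lambda$, generated by the maximal spectrum, and a family of completely positive limits indexed by $\Lambda$. We study the converse problem: how much of this dynamical structure is forced by a positive semidefinite factorization alone? The matrices $A_j$ and $B_k$ in a factorization need not satisfy any recurrence.

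A \dfn{power sum} is a sequence $\sum_\gamma c_\gamma\gamma^k$, with finitely many nonzero complex roots $\gamma$ and constant coefficients $c_\gamma$. This is the case of Kronecker's theorem in which $T$ is invertible and diagonalizable. For power sums we have the following answer.

\begin{theorem}[Positive semidefinite Kronecker theorem for power sums]\label{main}
Let $(a_k)_{k\geq 0}$ be a nonnegative power sum. The following are equivalent:
\begin{enumerate}
\item The Hankel matrix $(a_{j+k})$ has finite psd rank.
\item There are a completely positive map $\phi$, positive semidefinite matrices $A,B_1,\ldots,B_r$ and nonnegative sequences $\alpha_l,\beta_l$ such that
$$a_{j+k}=\sum_{l=1}^r\alpha_l(j)\beta_l(k)\Tr(B_l\phi^{j+k}(A)).$$
\item There is a finite list of identities
$$a_k=\sum_l w_l(k)u_l(k)^2\qquad\text{for all }k\geq 0,$$
with real power sums $u_l$ and bounded real power sums $w_l$, such that for each sufficiently large $k$ some identity on the list has $w_l(k)\geq 1$ for all $l$.
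\end{enumerate}
In {\rm (2)} one can take $\phi(H)=XHX^*$ with $X$ diagonal.
\end{theorem}
The implications $(3\Rightarrow 2\Rightarrow 1)$ are Proposition \ref{sufficiency}. The main implication $(1\Rightarrow 3)$ is proved in Section \ref{powersection}.

Thus an arbitrary factorization can be traded for the iterates of one map together with a nonnegative, or classical, factorization. Condition (3) is local on the analogue of $\Lambda$ generated by the arguments of all the roots. Each identity holds at all times, but its weights need only be positive on part of the group. We do not know a corresponding criterion for sequences with repeated roots, and we give no bounds on the sizes of the matrices.

\subsection{Dynamics of completely positive maps}

The classical factors in condition (2) cannot be removed, even if $\phi$ is only required to be positive.

\begin{theorem}\label{nomap}
There is a nonnegative power sum, with rational values and all roots on the unit circle, whose Hankel matrix has finite psd rank but which is not of the form \eqref{realization} for any $n$, any positive map $\phi$ on $M_n(\C)$ and any $A,B\geq 0$.
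\end{theorem}

A stationary process with word probabilities $p$ has a \dfn{completely positive realization} if
$$p(u_1\ldots u_\ell)=\Tr(B\,\phi_{u_\ell}\circ\cdots\circ\phi_{u_1}(A))$$
for some completely positive maps $\phi_u$ on a matrix algebra and some $A,B\geq 0$. Monr\`as and Winter \cite{MW} posed the problem of recognizing these processes. They noted that the psd rank of the matrix $(p(uv))_{u,v}$ gives the dimension needed to store the past, and that completely positive transitions are a further demand. Fanizza, Lumbreras and Winter \cite{FLW} found processes of finite rank with no completely positive realization. Their obstruction is a cone which is not semialgebraic, and it rules out finite psd rank as well. The further demand turns out to be a real one.

\begin{corollary}\label{process}
There is a stationary binary renewal process for which $(p(uv))_{u,v}$ has finite psd rank, but which has no completely positive realization.
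\end{corollary}
Theorem \ref{nomap} and Corollary \ref{process} are proved in Section \ref{motzkinsection}.

\subsection{Translation kernels and Scheiderer's obstruction}

When all the roots lie on the unit circle, the criterion becomes a statement about a torus.

\begin{theorem}\label{torus}
Let $F$ be a nonnegative trigonometric polynomial on $\R^c$ with integer frequencies. The kernel $F(\theta+\theta')$ has finite psd rank if and only if for every $\theta_0\in\R^c$ there is an identity
$$F=\sum_l w_lu_l^2,\qquad w_l(\theta_0)>0,$$
where $w_l,u_l$ are real trigonometric polynomials with rational frequencies.
\end{theorem}

\begin{theorem}\label{poly}
Let $f\in\R[t_1,\ldots,t_c]$ be nonnegative near $0$. The kernel $f(t+t')$ has finite psd rank on $U\times U$ for some neighborhood $U$ of $0$ if and only if $f=\sum_l w_lu_l^2$ for real polynomials $w_l,u_l$ with $w_l(0)>0$.
\end{theorem}
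Sufficiency in both theorems is part of Proposition \ref{sufficiency}. Necessity is proved in Sections \ref{polysection} and \ref{powersection}.

Kernels of this kind underlie Scheiderer's disproof of the Helton--Nie conjecture \cite{Shadows}; see also Fawzi \cite{Fawzi}. In the present terms, that argument shows that finite psd rank makes the function a sum of squares of formal power series at each point. Theorems \ref{torus} and \ref{poly} replace this necessary condition by an exact one, which is strictly stronger.

\begin{theorem}\label{analytic}
There is a trigonometric polynomial in four variables which is a sum of squares of real analytic periodic functions, but whose kernel $F(\theta+\theta')$ has infinite psd rank. There is also a polynomial in four variables which is a sum of squares of analytic functions near $0$, but whose kernel $f(t+t')$ has infinite psd rank on every neighborhood of the origin.
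\end{theorem}
Theorem \ref{analytic} is proved in Section \ref{motzkinsection}.

The closest earlier work is that of Bodirsky, Kummer and Thom \cite{BKT}. Using real Hahn series, they showed that the nonnegative polynomials with a given support form a spectrahedral shadow exactly when one substitution $t_r\mapsto t_r^N$ makes them all sums of squares. We also expand a factorization in Hahn series. A compact torus has no real points at infinity, so our expansion is complex and loses all signs. The new step is to recover positivity from it one point at a time. We also use the evaluation of a kernel at two independent generic points, as in Scheiderer's tensor evaluation \cite{SOC}, and a separation argument of the kind used by Burgdorf, Scheiderer and Schweighofer \cite{BSS}.

\subsection{Equivariant factorizations}

A factorization $\Tr(A_jB_k)$ of an $N$ by $N$ circulant is \dfn{equivariant} if $A_j=U^jA_0U^{*j}$ for a matrix $U$ with $U^N=I$. Fawzi, Saunderson and Parrilo \cite{FSP} related equivariant factorizations to sums of squares. Symmetry is known to be costly for linear programs \cite{KPT}. For semidefinite relaxations of constraint satisfaction problems, on the other hand, Lee, Raghavendra and Steurer \cite{LRS} showed that general programs of polynomial size do no better than sums of squares of bounded degree. For circulants, the cost of symmetry is not bounded by any function of the psd rank.

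\begin{theorem}\label{circulant}
There are constants $C,\kappa>0$ such that for every $N$ there is a nonnegative $N$ by $N$ circulant which has psd rank at most $C$, and whose equivariant factorizations all have size at least $\kappa\log N$.
\end{theorem}
Theorem \ref{circulant} is proved in Section \ref{circulantsection}.

\section{Preliminaries}

All sums of squares are finite, and $\N$ contains $0$. We call $\omega\in\R^c$ \dfn{generic} if $\omega_1,\ldots,\omega_c,\pi$ are linearly independent over $\Q$. In that case every tail of the sequence $k\omega$ is dense modulo $2\pi\Z^c$. For real closed fields, quantifier elimination and the transfer principle we refer to \cite{BCR}.

\subsection{Factorizations at generic points}

Finite psd rank is preserved by restriction, by sums, and by multiplication with $\alpha(y)\beta(z)$ where $\alpha,\beta\geq 0$. So it can be checked on the blocks of finite partitions of the rows and columns. The square of a real kernel $f(y)^Tg(z)$ of finite rank has finite psd rank: take $A_y=f(y)f(y)^T$ and $B_z=g(z)g(z)^T$. By doubling its size, any factorization can be made real symmetric.

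The following is a form of the factorization theorem of \cite{GPT}.

\begin{lemma}\label{generic}
Let $v:Y\to\R^m$ and $Q\in M_m(\R)$, and suppose that $v(y)^TQv(z)$ has finite psd rank. There are semialgebraic sets $C_1,C_2\subset\R^m$, both containing $v(Y)$, with the following property.

Let $\K\supset\R$ be real closed, $v_1\in C_1(\K)$ and $v_2\in C_2(\K)$. Then there are square matrices $P_1,P_2$ over $\K$ such that, for any two $\R$-algebra homomorphisms $\Delta,\iota$ from $\K$ to a commutative $\R$-algebra, $\Delta(v_1)^TQ\,\iota(v_2)$ is the sum of the squares of the entries of $\Delta(P_1)^T\iota(P_2)$.
\end{lemma}
\begin{proof}
Take a real symmetric factorization $\Tr(A_yB_z)$. Let $L_1$ be the span of the pairs $(v(y),A_y)$, and $L_2$ the span of the pairs $(v(z),B_z)$. By bilinearity,
\begin{equation}\label{pairing}
v_1^TQv_2=\Tr(A_1A_2)\qquad\text{for }(v_1,A_1)\in L_1,\ (v_2,A_2)\in L_2.
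\end{equation}
This remains true after extending scalars to any commutative $\R$-algebra. Let $C_r$ be the set of $v$ such that $(v,A)\in L_r$ for some $A\geq 0$. By quantifier elimination $C_r$ is semialgebraic, and $C_r(\K)$ has the same description over $\K$. Hence $(v_r,P_rP_r^T)\in L_r\otimes\K$ for some $P_r$. Apply $\Delta$ to the first pair and $\iota$ to the second, and use \eqref{pairing}.
\end{proof}

\subsection{Hahn series}

Let $\Gamma$ be a totally ordered abelian group and $R$ a commutative ring. The ring $R((\Gamma))$ of \dfn{Hahn series} consists of the formal sums $\sum r_\gamma\epsilon^\gamma$ with well ordered support. The sum of two well ordered subsets of $\Gamma$ is well ordered, and each of its elements arises in only finitely many ways. So each coefficient of a product is a finite sum of products of coefficients. If $R$ is a $\C$-algebra, a linear functional $R\to\C$ applied to each coefficient gives a $\C((\Gamma))$-linear map $R((\Gamma))\to\C((\Gamma))$.

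For divisible $\Gamma$ we use the following standard facts. For the third, see \cite[Chapter 3]{vdH}.
\begin{enumerate}
\item The field $\C((\Gamma))$ is algebraically closed.
\item If $\K$ is real closed then so is $\K((\Gamma))$, and a series has the sign of its lowest coefficient.
\item Call a series \dfn{grid-based} if its support lies in a set $\gamma_0+\N\gamma_1+\cdots+\N\gamma_r$ with $\gamma_1,\ldots,\gamma_r>0$. The grid-based series form an algebraically closed subfield of $\C((\Gamma))$.
\end{enumerate}
We also use that a derivation of a field of characteristic zero which preserves a subfield preserves every intermediate field algebraic over it. This follows by differentiating minimal polynomials.

\subsection{Local sums of squares}

Fix $c\geq 0$ and a $\Q$-subspace $E\subset\R$. Let $\mathcal R$ be the algebra of real valued functions on $\R^c\times(0,\infty)$ which are finite sums
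$$f(\theta,x)=\sum f_{\sigma\nu}\,x^\sigma e^{i\nu\cdot\theta},\qquad \sigma\in E,\quad\nu\in\Q^c.$$
Call $f$ \dfn{periodic} if only $\nu\in\Z^c$ occur, and \dfn{bounded} if only $\sigma\geq 0$ occur. In the latter case $f(\theta,0)$ is defined. The sequence $f(k\omega,e^{-k})$ is a real power sum. When $E=0$, the elements of $\mathcal R$ are the real trigonometric polynomials with rational frequencies.

We say that $F\in\mathcal R$ is a \dfn{local sum of squares at $\theta_0$} if $F=\sum w_lu_l^2$, where $u_l,w_l\in\mathcal R$, the $w_l$ are bounded, and $w_l(\theta_0,0)>0$.

\begin{lemma}\label{compact}
Let $F\in\mathcal R$ be periodic and a local sum of squares at every point. There is a finite list of identities $F=\sum w_lu_l^2$ in $\mathcal R$, with bounded weights, such that for each $\theta\in\R^c$ one of them has $w_l(\theta,0)\geq 2$ for all $l$.
\end{lemma}
\begin{proof}
By rescaling the $u_l$ we may assume $w_l(\theta_0,0)>2$. Finitely many identities then cover $[0,2\pi]^c$. Their frequencies have a common denominator, so they have only finitely many translates by $2\pi\Z^c$. These translates are again identities for $F$, and they cover $\R^c$.
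\end{proof}

\section{Construction of the factorization}

We first show that local identities can be patched together by classical factors.

\begin{lemma}\label{patch}
Let $e:Y\to\R^m$ be bounded. Suppose that a kernel $H$ on $Y\times Y$ satisfies a finite list of identities $H=\sum_lW_lH_l$, where $W_l(y,z)=e(y)^TQ_le(z)$ and the products are pointwise. Suppose that at each point of $Y\times Y$ one of the identities has $W_l\geq 1$ for all $l$. Then $H$ is a finite sum of kernels $\alpha(y)\beta(z)H_l(y,z)$, with $\alpha,\beta\geq 0$ and $H_l$ taken from the list.
\end{lemma}
\begin{proof}
Partition $Y$ into finitely many sets whose images under $e$ have diameter at most $\eta$. Take two of them, $Y'$ and $Y''$, and points $y_0\in Y'$ and $z_0\in Y''$. Choose an identity whose weights are at least $1$ at $(y_0,z_0)$. For each of its weights $W$,
$$W(y,z)-W(y_0,z_0)=(e(y)-e(y_0))^TQe(z)+e(y_0)^TQ(e(z)-e(z_0)).$$
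If $\eta$ is small enough, then on $Y'\times Y''$ the right side is a finite sum $\sum f_t(y)g_t(z)$ with $\sum\|f_t\|\|g_t\|\leq 1$, the norms being suprema over $Y'$ and $Y''$. Now
$$\|f\|\|g\|+fg=\tfrac12(\|f\|+f)(\|g\|+g)+\tfrac12(\|f\|-f)(\|g\|-g).$$
So on $Y'\times Y''$ each weight is a finite sum of products $\alpha(y)\beta(z)$ with $\alpha,\beta\geq 0$. Extend these by zero and sum over the blocks.
\end{proof}

\begin{proposition}\label{sufficiency}
In Theorem \ref{main}, {\rm (3)} implies {\rm (2)} with $\phi(H)=XHX^*$ and $X$ diagonal, and {\rm (2)} implies {\rm (1)}. The conditions in Theorems \ref{torus} and \ref{poly} imply finite psd rank.
\end{proposition}
\begin{proof}
Assume (3), with the inequalities valid for $k\geq k_0$. The roots $\gamma$ of a bounded power sum satisfy $|\gamma|\leq 1$. Apply Lemma \ref{patch} on $\{k\geq k_0\}$, where $e(k)$ lists the real and imaginary parts of the $\gamma^k$ occurring in the weights. We obtain
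$$a_{j+k}=\sum_l\alpha_l(j)\beta_l(k)\,u_l(j+k)^2$$
for $j,k\geq k_0$. The finitely many remaining rows and columns are nonnegative, so they can be added as terms with $u_l=1$. Write $u_l(k)=c_l^*X^kb$ with one diagonal matrix $X$ and one vector $b$. Then (2) holds with $A=bb^*$ and $B_l=c_lc_l^*$.

Given (2), the matrices $\bigoplus_l\alpha_l(j)\phi^j(A)$ and $\bigoplus_l\beta_l(k)\phi^{*k}(B_l)$ factor the Hankel matrix.

For Theorem \ref{torus}, combine Lemma \ref{compact} with Lemma \ref{patch}, where $e$ lists the relevant sines and cosines. For Theorem \ref{poly}, rescale so that $w_l(0)>1$. Then apply Lemma \ref{patch} to a small ball, where $e$ lists monomials. In both cases each $H_l$ is the square of a real kernel of finite rank.
\end{proof}

\section{Construction of the sums of squares}

The plan is to evaluate a factorization at generic points and expand it at a complex point at infinity. The coefficients of the expansion will be finite sums of monomials, and they will supply the $u_l$.

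\subsection{Recovering positivity}

A sum of squares of complex series carries no information about signs. The next lemma shows that it does carry local information when the jets of the series lie in a real field.

Let $\B$ be a finitely generated commutative $\R$-algebra, let $\B_\C=\B\otimes\C$, and let $\m$ be an ideal with $\B/\m=\R$. A \dfn{jet} is a linear functional $\B\to\R$ which vanishes on a power of $\m$. We extend real functionals complex linearly, and apply them to Hahn series coefficient by coefficient.

\begin{lemma}\label{key}
Let $\mathbf L$ be a formally real subfield of $\C((\Gamma))$ containing $\R$. Suppose that $F\in\B$ and
$$F=\sum_l s_l^2,\qquad s_l\in\B_\C((\Gamma)),$$
where $\xi(s_l)\in\mathbf L$ for every $l$ and every jet $\xi$. Then $F=\sum w_lu_l^2$ with $u_l,w_l\in\B$ and each $w_l$ positive modulo $\m$.
\end{lemma}
\begin{proof}
Let $J\subset\B$ be the ideal generated by the real and imaginary parts of all the coefficients of all the $s_l$. It has a finite generating set $g_1,\ldots,g_r$. The coefficient of $\epsilon^0$ in $\sum s_l^2$ is a finite sum of products of coefficients, so $F\in J^2$.

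Let $\varphi$ be a nonzero real functional on $J^2/\m J^2$ such that the matrix $(\varphi(g_ag_b))$ is positive semidefinite. We claim that $\varphi(F)>0$. The bilinear form $\varphi(uu')$ on the finite dimensional space $J/\m J$ is positive semidefinite and nonzero. So
$$\varphi(uu')=\sum_t\xi_t(u)\xi_t(u')\qquad(u,u'\in J)$$
for a nonempty finite family of nonzero real functionals $\xi_t$ on $J/\m J$. By the Artin--Rees lemma, $J\cap\m^e\subset\m J$ for some $e$. Hence each $\xi_t$ extends to a jet. Applying $\varphi$ to each coefficient of $F=\sum s_l^2$ gives
$$\varphi(F)=\sum_{l,t}\xi_t(s_l)^2,$$
which is a sum of squares in $\mathbf L$. If every $\xi_t(s_l)$ were zero, then $\xi_t$ would vanish on a generating set of $J$, and hence on $J/\m J$. So the real number $\varphi(F)$ is positive, as claimed.

The map $G\mapsto\sum G_{ab}g_ag_b$ from real symmetric matrices to $J^2/\m J^2$ is onto. The image of the positive definite matrices is therefore an open convex cone. By the claim and the separation theorem, this cone contains the class of $F$. After an invertible real linear change of the generators,
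$$F=\sum_a g_a^2+\sum_{a,b}m_{ab}\,g_ag_b,\qquad m_{ab}=m_{ba}\in\m.$$
This can be rewritten as
$$F=\sum_a\Big(\frac1r+m_{aa}\Big)g_a^2+\sum_{a<b}\sum_{\pm}\Big(\frac1{2r}\pm\frac{m_{ab}}2\Big)(g_a\pm g_b)^2,$$
and all these weights are positive modulo $\m$.
\end{proof}

\subsection{Polynomials}\label{polysection}

We begin with the simpler of the two expansions.

\begin{proof}[Proof of necessity in Theorem \ref{poly}]
We may assume that $U$ is a ball centered at $0$. Write $f(t+t')=v(t)^TQv(t')$, where $v$ lists monomials, and take $C_1,C_2\supset v(U)$ from Lemma \ref{generic}. Order $\R(\lambda_1,\ldots,\lambda_c)$ so that the $\lambda_r$ are infinitesimal, and let $\K$ be its real closure. By transfer, $v(\lambda)\in C_1(\K)$ and $v(-\lambda)\in C_2(\K)$. Let $P_1,P_2$ be the corresponding matrices.

Order $\Q^c$ lexicographically and write $\epsilon^\nu=\prod\epsilon_r^{\nu_r}$. Since $\C((\Q^c))$ is algebraically closed, we can embed $\K$ in it over $\R$ so that $\lambda_r=\epsilon_r^{-1}$. Define
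$$\Delta:\C((\Q^c))\to\C[t]((\Q^c)),\qquad
\Delta\Big(\sum h_\nu\epsilon^\nu\Big)=\sum h_\nu\epsilon^\nu\prod_r(1+t_r\epsilon_r)^{-\nu_r},$$
with the powers expanded by the binomial series. The set $\N^c$ is well ordered, so each coefficient on the right is a finite sum and $\Delta$ is a $\C$-algebra homomorphism. It satisfies $\Delta\lambda_r=\lambda_r+t_r$. Taking $\iota$ to be the inclusion in Lemma \ref{generic}, we get
$$f(t)=v(\lambda+t)^TQv(-\lambda)=\sum s_l^2,$$
where the $s_l$ are the entries of $\Delta(P_1)^TP_2$.

Let $\B=\R[t]$ and $\m=(t_1,\ldots,t_c)$. A jet is a finite real combination of Taylor coefficients. The coefficient of $t^\alpha$ in $\Delta h$ is $D^\alpha h/\alpha!$, where $D_r=-\epsilon_r^2\,\partial/\partial\epsilon_r$. The derivation $D_r$ acts on $\R(\lambda)$ as $\partial/\partial\lambda_r$, so it preserves $\K$. Hence every jet of every $s_l$ lies in $\K$, and Lemma \ref{key} applies.
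\end{proof}

\subsection{Power sums}\label{powersection}

\begin{proposition}\label{necessity}
Let $F\in\mathcal R$ be periodic and let $\omega$ be generic. If the Hankel matrix of $F(k\omega,e^{-k})$ has finite psd rank, then $F$ is a local sum of squares at every $\theta_0\in\R^c$.
\end{proposition}
\begin{proof}
{\bf (1) The fields.} Order $\Q^c$ lexicographically, and write the monomials of $\C((\Q^c))$ as $\lambda^\nu$. The substitution $e^{i\nu\cdot\theta}\mapsto\lambda^\nu$ embeds the real trigonometric polynomials with integer frequencies in $\C((\Q^c))$. Their fraction field is formally real. Choose a real closure $\K_0$ of it, and extend the embedding to $\K_0$.

Order $\Gamma=E\times\Q^c$ lexicographically, with $E$ first, and write the monomials as $y^\sigma\lambda^\nu$. Then $\C((\Gamma))=\C((\Q^c))((E))$ contains the real closed field $\K_0((E))$. Let $\K$ consist of the elements of $\K_0((E))$ which are algebraic over $\K_0(y^\sigma:\sigma\in E)$. The field $\K$ is real closed. Its elements are algebraic over the field generated by $\C$ and the monomials, so they are grid-based in $\C((\Gamma))$. For a periodic $f\in\mathcal R$, put
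$$f^\flat=\sum f_{\sigma\nu}\,y^\sigma\lambda^\nu\in\K.$$

{\bf (2) The generic points.} Write
\begin{equation}\label{addition}
F(\theta+\theta',xx')=v(\theta,x)^TQ\,v(\theta',x'),
\end{equation}
where $Q$ is real and $v$ lists the functions $x^\sigma\cos(\nu\cdot\theta)$ and $x^\sigma\sin(\nu\cdot\theta)$ for the exponents of $F$. Lemma \ref{generic} gives sets $C_1,C_2$ containing every $v(k\omega,e^{-k})$. Let $\tilde v(\theta,x)=v(\theta_0-\theta,x)$. We claim that
$$v^\flat\in C_1(\K),\qquad \tilde v^\flat\in C_2(\K).$$

Membership in $C_1$ is decided by the signs of finitely many polynomials $p_r$. Each $p_r\circ v$ is either identically zero or has a lowest term $h_r(\theta)x^{\sigma_r}$, with $h_r$ a nonzero trigonometric polynomial. In the latter case $p_r(v^\flat)$ has the sign of $h_r^\flat$ in $\K_0$. By transfer from $\K_0$ to $\R$, there is a real point $\theta_1$ at which all the $h_r$ have these same nonzero signs. Let $k\to\infty$ so that $k\omega\to\theta_1$ modulo $2\pi\Z^c$. Eventually each $p_r(v(k\omega,e^{-k}))$ has the sign of $p_r(v^\flat)$. This proves the first membership. For the second, argue in the same way with $C_2$ and $\tilde v$, and let $k\omega\to\theta_0-\theta_1$.

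Let $P_1,P_2$ be the matrices over $\K$ which Lemma \ref{generic} attaches to these two points.

{\bf (3) The expansion.} Define a $\C$-algebra homomorphism $\Delta:\C((\Gamma))\to\mathcal R_\C((\Gamma))$ by
$$\Delta\Big(\sum h_{\sigma\nu}\,y^\sigma\lambda^\nu\Big)=\sum h_{\sigma\nu}\,x^\sigma e^{i\nu\cdot(\theta-\theta_0)}\;y^\sigma\lambda^\nu.$$
The field $\K_0(y^\sigma:\sigma\in E)$ has an automorphism which fixes $\K_0$ and sends $y^\sigma$ to $y^{-\sigma}$. Since $\C((\Gamma))$ is algebraically closed, it extends to an embedding $\iota:\K\to\C((\Gamma))$. The field $\mathbf L=\iota(\K)$ is formally real, and it contains $\K_0$ and every $y^\sigma$.

For $\nu\in\Z^c$, the monomial $x^\sigma e^{i\nu\cdot\theta}$ of $v$ becomes $x^\sigma e^{i\nu\cdot(\theta-\theta_0)}y^\sigma\lambda^\nu$ in $\Delta(v^\flat)$. It becomes $e^{i\nu\cdot\theta_0}y^{-\sigma}\lambda^{-\nu}$ in $\iota(\tilde v^\flat)$. The product of these two is the original monomial. So \eqref{addition} and Lemma \ref{generic} give
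\begin{equation}\label{hahnsos}
F=\Delta(v^\flat)^TQ\,\iota(\tilde v^\flat)=\sum s_l^2,
\end{equation}
where the $s_l$ are the entries of $\Delta(P_1)^T\iota(P_2)$.

{\bf (4) The jets.} The entries of $P_1$ are grid-based. Their supports therefore lie in $(\sigma_0+S)\times\frac1N\Z^c$, for some $\sigma_0\in E$, some $N$, and some finitely generated monoid $S\subset E\cap[0,\infty)$. Let $\B\subset\mathcal R$ consist of the elements with exponents in $S\times\frac1N\Z^c$. It is a finitely generated algebra of bounded elements. Let $\m=\{w\in\B:w(\theta_0,0)=0\}$. We have $x^{-\sigma_0}s_l\in\B_\C((\Gamma))$, and so $x^{-2\sigma_0}F\in\B$ by \eqref{hahnsos}.

Each power of $\m$ contains $x^\sigma$ for all but finitely many $\sigma\in S$. It also contains every trigonometric polynomial in $\B$ which vanishes to high enough order at $\theta_0$. Hence every jet is a finite real combination of the functionals $\xi_{\sigma,\alpha}$ which take the coefficient of $x^\sigma$ and evaluate its derivative $\partial_\theta^\alpha$ at $\theta_0$.

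Let $h=\sum h_\sigma y^\sigma$ be an entry of $P_1$, where $h_\sigma\in\K_0$. Then
$$\xi_{\sigma,\alpha}(x^{-\sigma_0}\Delta h)=y^{\sigma+\sigma_0}D^\alpha h_{\sigma+\sigma_0},$$
where $D_r$ is the derivation of $\C((\Q^c))$ given termwise by $\lambda^\nu\mapsto i\nu_r\lambda^\nu$. This derivation preserves the real trigonometric polynomials, so it preserves $\K_0$. The right side therefore lies in $\mathbf L$, as do the entries of $\iota(P_2)$. Thus every jet of $x^{-\sigma_0}s_l$ lies in $\mathbf L$.

Lemma \ref{key} now gives $x^{-2\sigma_0}F=\sum w_lu_l^2$ in $\B$ with $w_l(\theta_0,0)>0$. Multiply each $u_l$ by $x^{\sigma_0}$.
\end{proof}

Necessity in Theorem \ref{torus} is the case $E=0$, applied to the restriction of the kernel to the multiples of a generic $\omega$. We can also finish the proof of the main theorem.

\begin{proof}[Proof of $(1\Rightarrow 3)$ in Theorem \ref{main}]
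Choose $p\geq 1$ so that the numbers $(\gamma/|\gamma|)^p$, for the roots $\gamma$ of $a$, generate a torsion free group. Take a basis $e^{i\omega_1},\ldots,e^{i\omega_c}$ of this group. Then $\omega$ is generic. Let $E$ be the rational span of the numbers $\log|\gamma|$. For $0\leq r<p$,
$$a_{pk+r}=F_r(k\omega,e^{-k})$$
for a periodic $F_r\in\mathcal R$. The Hankel matrix of this sequence is a submatrix of $(a_{j+k})$. So Proposition \ref{necessity} and Lemma \ref{compact} apply to $F_r$. For bounded $w$ we have $w(k\omega,e^{-k})-w(k\omega,0)\to 0$. Hence (3) holds for each sequence $(a_{pk+r})_k$.

Interleaving $p$ power sums gives a power sum. Regard each identity just found as an identity on $p\N+r$. Extend its $u_l$ by $0$ and its $w_l$ by $1$ to the other residue classes. The sums of one such identity from each class form a list as in (3).
\end{proof}

\section{Factorizations and dynamics of completely positive maps}

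We now compare the local condition with the global one that comes from iterating a map. In this section a trigonometric polynomial is called a \dfn{sum of squares} if it equals $\sum|u_l|^2$, where the $u_l$ have integer frequencies.

\subsection{Iterates give global sums of squares}

\begin{lemma}\label{subgroup}
Let $G\subset G'$ be abelian groups. If $F\in\C[G]$ is of the form $\sum u_lu_l^*$ in $\C[G']$, then it is of this form in $\C[G]$.
\end{lemma}
\begin{proof}
Write $u_l=\sum_g g\,u_{l,g}$, where $g$ runs over coset representatives and $u_{l,g}\in\C[G]$. The part of $\sum u_lu_l^*$ supported on $G$ is $\sum u_{l,g}u_{l,g}^*$.
\end{proof}

\begin{lemma}\label{global}
Let $F$ be a trigonometric polynomial with integer frequencies and let $\omega$ be generic. If $F(k\omega)=\Tr(B\phi^k(A))$ for all $k\geq 0$, where $\phi$ is a positive map on $M_n(\C)$ and $A,B\geq 0$, then $F$ is a sum of squares.
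\end{lemma}
\begin{proof}
Assume $F\neq 0$ and take $n$ minimal. For large $N$, the matrices supported on the range of $\sum_{k<N}\phi^k(A)$ are invariant under $\phi$. By minimality this sum is positive definite, and in the same way so is $\sum_{k<N}\phi^{*k}(B)$. Since $F$ is bounded, it follows that $\Tr\phi^k(I)$ is bounded. So $\phi$ is power bounded.

Let $G$ be the group generated by the $e^{i\omega_r}$ and the unimodular eigenvalues of $\phi$. After replacing $\phi$ by a power and $\omega$ by the same multiple, $G$ is torsion free. Its dual $\Lambda$ is then a torus, and we view $F$ as an element of $\C[G]$, that is, as a function on $\Lambda$. Following \cite{Pascoe}, form the asymptotic maps
$$\phi_\lambda=\sum_{|\gamma|=1}\lambda(\gamma)\Pi_\gamma\qquad(\lambda\in\Lambda),$$
where the $\Pi_\gamma$ are the spectral projections of $\phi$. Each $\phi_\lambda$ is a limit of powers of $\phi$. Thus it is positive and $F(\lambda)=\Tr(B\phi_\lambda(A))$. Moreover $\phi_\lambda\phi_\mu=\phi_{\lambda\mu}$.

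By the matrix form of Artin's theorem \cite{GR}, a positive semidefinite matrix of rational functions is a sum of hermitian squares of such matrices. Parametrizing $\Lambda$ rationally and clearing denominators, we obtain
$$|d(\lambda)|^2\phi_\lambda(A)=V(\lambda)V(\lambda)^*$$
for a trigonometric polynomial $d\neq 0$ and a rectangular matrix $V$ of trigonometric polynomials. For each $\mu\in\Lambda$,
$$|d(\lambda\mu^{-1})|^2F(\lambda)=\big\|\phi_\mu^*(B)^{1/2}\,V(\lambda\mu^{-1})\big\|^2$$
in the Frobenius norm. Average over the $\mu$ with $\mu^q=1$, for a large $q$. The factor in front of $F$ becomes a positive constant. Now apply Lemma \ref{subgroup}.
\end{proof}

\subsection{Multiples of the Motzkin form}\label{motzkinsection}

Let
$$M=x^4y^2+x^2y^4+z^6-3x^2y^2z^2,\qquad q_1=x^2+y^2,\qquad q_2=x^2+z^2.$$
The Motzkin form $M$ is not a sum of squares of polynomials, but
\begin{align*}
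q_1M&=x^2y^2(x^2+y^2-2z^2)^2+x^2z^2(z^2-y^2)^2+y^2z^2(z^2-x^2)^2,\\
q_2M&=(z^4-x^2y^2)^2+x^2z^2(z^2-y^2)^2+x^2y^2(z^2-x^2)^2.
\end{align*}
These facts are classical, as is the idea of dividing an indefinite factor out of a sum of squares; see \cite{Reznick}. It follows that
\begin{equation}\label{multiplier}
(q_1+pq_2)^2M=S_0+pS_1+p^2S_2,
\end{equation}
where $S_0,S_1,S_2$ are sums of squares of polynomials in $x,y,z$.

\begin{proposition}\label{example}
Put $(x,y,z)=(\sin\theta_1,\sin\theta_2,\sin\theta_3)$, $p=\cos\theta_3$ and $\delta=q_1+pq_2$. The trigonometric polynomial
$$F_0=\delta^2\big(M+4(1-p)^2x^2y^2z^2\big)$$
is not a sum of squares, but the kernel $F_0(\theta+\theta')$ has finite psd rank.
\end{proposition}
\begin{proof}
We have the two identities
\begin{align*}
F_0&=S_0+pS_1+p^2S_2+\big(2(1-p)\delta xyz\big)^2,\\
F_0&=\delta^2(x^4y^2+x^2y^4+z^6)+\big(4(1-p)^2-3\big)(\delta xyz)^2.
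\end{align*}
The first has positive weights where $p>0$, and the second where $p\leq 0$. So the kernel has finite psd rank by Theorem \ref{torus}.

Suppose that $F_0=\sum|u_l|^2$. Each $u_l$ vanishes at the real zeros of $\delta$. Write $\delta=\sin^2\theta_2+h(\theta_1,\theta_3)$, and note that $h(0,2\pi/3)=-3/8$. With $\lambda=e^{i\theta_2}$, the polynomial $-4\lambda^2\delta$ is a monic quartic in $\lambda$. It has four distinct roots on the unit circle for all $(\theta_1,\theta_3)$ near $(0,2\pi/3)$. Division with remainder shows that $\delta$ divides each $u_l$. Hence $M+4(1-p)^2x^2y^2z^2$ is a sum of squares. Its lowest Taylor term at $\theta=0$ is $M(\theta_1,\theta_2,\theta_3)$, which would then be a sum of squares of forms. This is a contradiction.
\end{proof}

Three variables are the fewest possible, since every nonnegative trigonometric polynomial in two variables is a sum of squares \cite{Surfaces}.

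\begin{proof}[Proof of Theorem \ref{nomap}]
Choose $\omega$ so that the $e^{i\omega_r}$ are $\frac{2+i}{2-i}$, $\frac{3+2i}{3-2i}$ and $\frac{4+i}{4-i}$. It is generic by unique factorization in $\Z[i]$. The sequence $a_k=F_0(k\omega)$ is a nonnegative power sum with rational values and unimodular roots. Apply Proposition \ref{example} and Lemma \ref{global}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{process}]
With the same $a$, take the stationary renewal process in which consecutive ones are separated by $k$ zeros with probability $b_k=C2^{-k}a_k$. Then $p(10^k1)=p(1)b_k$. A completely positive realization would put $a$ in the form \eqref{realization} with $\phi=2\phi_0$, so there is none.

Put $b'_k=\sum_{n\geq k}b_n$ and $b''_k=\sum_{n\geq k}b'_n$. By density of the multiples of $\omega$, the sequences $2^kb'_k$ and $2^kb''_k$ are the values at $k\omega$ of strictly positive trigonometric polynomials. So $b'$ and $b''$ satisfy condition (3) of Theorem \ref{main} with a single square. Thus $b$, $b'$ and $b''$ all have Hankel matrices of finite psd rank.

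Write $u=u'0^j$ and $v=0^kv'$ with $j$ and $k$ maximal. By the renewal property,
$$p(uv)=\alpha(u')\beta(v')h_{j+k}$$
with $\alpha,\beta\geq 0$. Here $h$ is $b$, $b'$ or $b''$ according as none, one or both of $u',v'$ are empty. Each of the four resulting blocks has finite psd rank.
\end{proof}

\begin{proof}[Proof of Theorem \ref{analytic}]
Let
$$f=\big(q_1^2-g(t)q_2^2\big)^2M.$$
For the polynomial example take $g=2+t$. For the trigonometric example take $g=2+\cos t$ and $(x,y,z)=(\sin\theta_1,\sin\theta_2,\sin\theta_3)$. Put $\delta_\pm=q_1\pm\sqrt g\,q_2$. By \eqref{multiplier},
$$f=\delta_-^2\,(S_0+\sqrt g\,S_1+gS_2).$$
Since $g^{1/4}$ is analytic where $g>0$, this is a sum of squares of the required kind.

Suppose that the kernel has finite psd rank. Theorem \ref{torus} or \ref{poly} gives $f=\sum w_lu_l^2$ with $w_l(0)>0$. In both cases, $u_l$ and $w_l$ expand at the origin as power series in $x,y,z$ whose coefficients are entire functions of $t$. Comparing the terms of lowest degree in $x,y,z$ gives
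\begin{equation}\label{lowest}
\delta_+^2\delta_-^2M=\sum_l w_l(0,0,0,t)\,U_l^2,
\end{equation}
where the $U_l$ are forms of degree $7$ with coefficients entire in $t$.

For real $t$ near $0$, the form $\delta_-=y^2-(\sqrt g-1)x^2-\sqrt g\,z^2$ has two distinct real roots $y$ for every real $(x,z)\neq 0$. Each $U_l$ vanishes at them, so $\delta_-$ divides $U_l$. The remainders of $U_l$ on division by $\delta_\pm$, as polynomials in $y$, have the form $R_0\pm\sqrt g\,R_1$, where $R_0$ and $R_1$ have coefficients entire in $t$. The function $g$ has a simple complex zero, so it is not the square of a meromorphic function. Hence $R_0-\sqrt g\,R_1=0$ forces $R_0=R_1=0$, and $\delta_+$ divides $U_l$ too.

At $t=0$ the quadratic forms $\delta_\pm$ are irreducible and not proportional. Dividing \eqref{lowest} by $\delta_+^2\delta_-^2$ makes $M$ a sum of squares, which is a contradiction.
\end{proof}

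\subsection{Circulants}\label{circulantsection}

Finally, we pass to finite cyclic groups. The argument is a version of the rectification principle of additive combinatorics \cite{BLR}.

\begin{proof}[Proof of Theorem \ref{circulant}]
Let $L=\lfloor N^{1/3}\rfloor$ and
$$f(k)=F_0\Big(\frac{2\pi k}{N}(1,L,L^2)\Big),\qquad k\in\Z/N.$$
The circulant $(f(j-k))$ is a restriction of the kernel in Proposition \ref{example}, so its psd rank is bounded independently of $N$.

Write $F_0=\sum_{\nu\in S}\hat F(\nu)e^{i\nu\cdot\theta}$ with $S\subset\Z^3\cap[-D,D]^3$. Define $h:\Z^3\to\Z/N$ by $h(\nu)=\nu_1+L\nu_2+L^2\nu_3$. Then
\begin{equation}\label{short}
h(\nu)\neq 0\qquad\text{whenever }0<\|\nu\|_\infty<L.
\end{equation}

An equivariant factorization of size $n$ gives $f(k)=\Tr(B_0U^kA_0U^{*k})$. Diagonalizing $U$ and using the Schur product theorem, we get
$$f(k)=\sum_{a,b=1}^nG_{ab}\,e^{2\pi i(n_a-n_b)k/N}$$
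with $G\geq 0$ and integers $n_a$. Extend $h$ to $\Z^3\oplus\Z^n$ by $h(e_a)=n_a$. Let $S'=S\cup\{e_a-e_b:1\leq a,b\leq n\}$. Let $Z$ be the subgroup generated by those differences of two elements of $S'$ which lie in the kernel of $h$. Two elements of $S'$ are congruent modulo $Z$ exactly when they have the same image under $h$. So the identity
$$\sum_{\nu\in S}\hat F(\nu)[\nu]=\sum_{a,b}G_{ab}[e_a][e_b]^*,$$
which holds in the group algebra of $\Z/N$, also holds in that of $(\Z^3\oplus\Z^n)/Z$. If $Z\cap\Z^3$ were zero, then $F_0$ would be a sum of squares by Lemma \ref{subgroup}. So $Z\cap\Z^3\neq 0$.

Choose a basis of the rational span of $Z$ from among its generators. The projections of this basis to $\Z^n$ are linearly dependent. Take a minimal subset with dependent projections. It has at most $n+1$ elements, and each projection has $\ell^1$ norm at most $4$. By Cramer's rule, these projections satisfy a nontrivial integer relation with coefficients of modulus at most $4^n$. The same combination of the generators is a nonzero $\nu\in Z\cap\Z^3$ with $\|\nu\|_\infty\leq 2D(n+1)4^n$. Since $h(\nu)=0$, \eqref{short} gives
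$$\lfloor N^{1/3}\rfloor\leq 2D(n+1)4^n.$$
Hence $n\geq\kappa\log N$ for a constant $\kappa>0$.
\end{proof}

\end{document}
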